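# On the Near-Convexity of Learning and Routing Simultaneously

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Machine Learning and Traveling Repairman Problem (ML&TRP) chooses a model of node failures together with a route for a repair crew. It is a non-convex mixed-integer problem, and the known methods either take exponential time or find only a local solution. We prove that, when failures are rare, every local solution is within a universal constant of the global optimum, in every metric and every dimension. Alternating minimization approaches this guarantee at a geometric rate from any starting point. We also give a polynomial-time 4.89-approximation for log-linear failure rates. With equal distances the ratio improves to $e/2$, which is optimal unless P = NP. No constant ratio is achievable without the rare-failure condition, or for the pessimistic version of the problem, unless P = NP.

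## 1 Introduction

A data set rarely singles out one predictive model, and models that fit equally well can lead to decisions with very different costs. The framework of Machine Learning with Operational Costs (MLOC) of Tulabandhula and Rudin (2013, 2014) explores these costs by adding the cost of the best decision to the training objective. This is called the *simultaneous process*. In the ML&TRP, the model predicts failures at $M$ nodes of a power grid, and the decision is the order in which a crew visits them.

The added term is a minimum over $(M-1)!$ routes, and it is not convex in the model. Tulabandhula and Rudin (2014) use a generic mixed-integer solver and two local methods, on instances with up to 15 nodes. They point out that the local methods have no global guarantee. This affects the purpose of the framework, since a local minimum need not say anything about the lowest cost that the data support.

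We show that for costs based on waiting times the problem is convex up to a constant factor. The constants below are for log-linear failure rates. For the two logistic costs of the ML&TRP, they grow by a factor $1+O(\eta)$ when the predicted failure probabilities are at most $\eta\le 1/2$.

- **Local solutions are globally good (Theorem 1).** Every stationary point is within a factor $e^3$ of optimal, and the factor cannot be improved below $e^2$. For scheduling problems that allow time sharing, the sharp factor is $e$.
- **Good solutions can be found in polynomial time (Theorem 2).** One convex program followed by rounding gives ratio $4.89$ in any metric, and $e/2$ when all distances are equal.
- **These results have sharp limits (Theorem 4).** Beating $e/2$ is NP-hard even with equal distances, where routing alone is just sorting. For the logistic costs with no bound on $\eta$, every constant ratio is NP-hard. The *highest* cost over a convex set of models is NP-hard to approximate within $M^{2-\epsilon}$.

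To our knowledge, no approximation guarantee for the simultaneous process of the ML&TRP was known. Decision-focused learning (Elmachtoub and Grigas 2022) has a different objective, the regret on labeled instances. Work on sets of near-optimal models includes ranges of variable importance (Fisher et al. 2019) and robust decisions (Bonasera and Pisinger 2026). In scheduling, Nip et al. (2016) choose processing times under linear constraints to minimize makespan, and Heeger et al. (2026) approximate weighted completion time when processing times share one resource budget.

For the traveling repairman problem (TRP) with known weights, Blum et al. (1994) gave the first constant ratio. The best published ratio we know is $3.59$ (Chaudhuri et al. 2003). Our rounding uses the concatenation method of Goemans and Kleinberg (1998), as refined by Archer et al. (2008), and the flow relaxation of Post and Swamy (2015). Smoothing a time-indexed solution with a kernel is a technique of Bansal et al. (2021). The new ingredients are the convex program and the kernel that connects it to these tools.

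Several other ideas influenced this work. Arikan's (1996) guessing inequality places the equal-distance cost within a logarithmic factor of a convex function of the log-weights. Zamir (2023) showed that restarts turn a random running time into a constant times its geometric mean; see also Scaman (2023). That is the closest precedent for near-convexity, though it does not address stationary points. Composing two truncated schedules goes back to Stein and Wein (1997). Hassani et al. (2017) prove a guarantee for stationary points in submodular maximization.

Section 2 reviews the problem. Section 3 contains the main result, Section 4 the polynomial-time algorithm, and Section 5 the hardness results. Sections 6 and 7 give open questions and conclude.

## 2 Review of the Simultaneous Process for the ML&TRP

### 2.1 Learning and routing

Models $\lambda$ range over a compact convex set $\Lambda\subset\mathbb R^d$. The training objective $R(\lambda)\ge0$ is convex and differentiable; the standard choice is $\ell_2$-regularized logistic loss. Node $i$ has features $\tilde x_i$ and *score* $u_i=\lambda\cdot\tilde x_i$. Affine scores are obtained by fixing one coordinate of $\lambda$ to 1.

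The distances $d_{ij}$ between distinct nodes are positive integers that are symmetric and obey the triangle inequality. A route starts at node 1, visits every node, and returns. We identify it with its *latency vector* $L$. Here $L_i$ is the arrival time at node $i\neq1$, and $L_1$ is the length of the whole tour. Let $\mathcal L$ be the set of these vectors. For a link function $\varphi$ and a constant $C_1>0$, define

$$
\mathrm{OpCost}(\lambda,L)=\sum_{i=1}^M\varphi(\lambda\cdot\tilde x_i)L_i,\qquad V(\lambda)=\min_{L\in\mathcal L}\mathrm{OpCost}(\lambda,L),
$$

$$
\mathrm{Obj}(\lambda,L)=R(\lambda)+C_1\mathrm{OpCost}(\lambda,L),\qquad F(\lambda)=R(\lambda)+C_1V(\lambda).
$$

The (optimistic) simultaneous process minimizes $F$ over $\Lambda$. We compare solutions with

$$
F^*_\kappa=\min_{\lambda\in\Lambda}\big[R(\lambda)+\kappa C_1V(\lambda)\big].
$$

Reaching $F^*_\kappa$ is stronger than an ordinary $\kappa$-approximation, because the training error is not inflated. If $R=0$ and $\Lambda$ is the set of models with acceptable training error, the problem is to find the low end of the range of costs.

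### 2.2 Three options for the OpCost

Let $p(u)=e^u/(1+e^u)$ be the logistic failure probability. We treat three links:

- *Cost 1* has $\varphi(u)=p(u)$.
- *Cost 2* has $\varphi(u)=\ln(1+e^u)$.
- The *exponential cost* has $\varphi(u)=e^u$, a log-linear Poisson failure rate.

The first two are the costs optimized by Tulabandhula and Rudin (2014). For these, let $\eta<1$ be an upper bound on $p(\lambda\cdot\tilde x_i)$ over all nodes and all $\lambda\in\Lambda$. Such a bound amounts to $M$ linear constraints. In the Bronx data of that paper, fewer than 1% of manholes fail in a year. For the exponential cost no assumption is needed, and we set $\eta=0$.

On all scores that occur,

$$
(1-\eta)e^u\le\varphi(u)\le e^u,\qquad 1-\eta\le\frac{\varphi'(u)}{\varphi(u)}\le1,\qquad \ln\varphi\text{ is concave}.\tag{1}
$$

Indeed, $(1-p)e^u=p\le-\ln(1-p)=\ln(1+e^u)\le e^u$. The ratio $\varphi'/\varphi$ equals $1-p$ for Cost 1 and $p/(-\ln(1-p))$ for Cost 2. Both lie in $[1-p,1]$ and decrease with $u$.

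## 3 A Global Bound for Local Solutions

### 3.1 Two classes of decision problems

In this section $\mathcal L$ may be any finite subset of $(0,\infty)^M$ with one of the following properties.

**Definition 1.** $\mathcal L$ is *restartable* if for all $L,S\in\mathcal L$ and $t,s>0$ there is $N\in\mathcal L$ with

$$
N_i\le\begin{cases}L_i&\text{if }L_i\le t,\\ 2t+S_i&\text{if }L_i>t\text{ and }S_i\le s,\\ 2t+2s+L_i&\text{otherwise.}\end{cases}
$$

It is *shareable* if for all $L,S\in\mathcal L$ and $\alpha\in(0,1)$ there is $N\in\mathcal L$ with $N_i\le\min\{L_i/\alpha,\ S_i/(1-\alpha)\}$ for all $i$.

The TRP is restartable. If $L_1\le t$, take $N=L$. Otherwise, follow $L$ through the nodes it reaches by time $t$, and return to node 1. Then follow $S$ through the nodes it reaches by time $s$, and return again. Finally, unless $S_1\le s$, follow all of $L$. Skipping repeated visits gives $N$. The same construction applies to arrival times with several crews and depots.

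Single-machine scheduling is shareable, even with precedence constraints. Order the jobs by $m_i=\min\{L_i/\alpha,S_i/(1-\alpha)\}$. This order respects precedence, and the jobs with $m_j\le m_i$ have total length at most $\alpha m_i+(1-\alpha)m_i=m_i$. The same argument covers the TRP with equal distances and, applied to the sets, min-sum set cover.

*Alternating minimization* (AM) starts from any $\lambda_0\in\Lambda$ and repeats

$$
L^t\in\operatorname*{argmin}_{L\in\mathcal L}\mathrm{Obj}(\lambda_{t-1},L),\qquad \lambda_t\in\operatorname*{argmin}_{\lambda\in\Lambda}\mathrm{Obj}(\lambda,L^t).
$$

Write $G(\lambda,L)=\nabla_\lambda\mathrm{OpCost}(\lambda,L)$. A pair $(\lambda,L)$ is *stationary* if $L$ is optimal for $\lambda$ and

$$
\big(\nabla R(\lambda)+C_1G(\lambda,L)\big)\cdot(\lambda'-\lambda)\ge0\quad\text{for all }\lambda'\in\Lambda.
$$

Fixed points of AM are stationary. So is every local minimum $\lambda$ of $F$, paired with any optimal $L$, because $\mathrm{Obj}(\cdot,L)\ge F$ with equality at $\lambda$.

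### 3.2 Main result

**Theorem 1 (Main Result).** *Let $\nu=3$ if $\mathcal L$ is restartable, or $\nu=1$ if it is shareable. For $\delta\ge0$ put*

$$
\kappa_\delta=\frac1{1-\eta}\exp\Big(\frac{\nu+2\eta+\delta}{1-\eta}\Big).
$$

*(a) If $\lambda,\lambda'\in\Lambda$ and $L$ is optimal for $\lambda$, then*

$$
(1+\delta)V(\lambda)+G(\lambda,L)\cdot(\lambda'-\lambda)\le\kappa_\delta V(\lambda').\tag{2}
$$

*(b) Every stationary pair satisfies $\mathrm{Obj}(\lambda,L)\le F^*_{\kappa_0}$.*

*(c) Let $D\ge1$ bound $|(\lambda-\lambda')\cdot\tilde x_i|$ for all $i$ and all $\lambda,\lambda'\in\Lambda$. For every $\delta\in(0,1]$ and $T\ge1$, AM satisfies*

$$
\mathrm{Obj}(\lambda_T,L^T)\le F^*_{\kappa_\delta}+e^{-\delta T/D^2}F(\lambda_0).
$$

For $\eta=\delta=0$, inequality (2) is the tangent inequality of a convex function, with an extra factor $e^\nu$ on the right. The constant does not depend on the number of nodes, the dimension or the distances. The rate in (c) depends on the instance only through $D$.

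Inequality (2) can be summed over different decision problems. This gives a guarantee for a version of MLOC with many decision epochs, a direction proposed by Tulabandhula and Rudin (2014).

**Corollary 1 (Bound for repeated decisions).** *In epochs $t=1,\dots,T$, let arbitrary instances $(R_t,V_t)$ arrive, all with the same $\Lambda$, $\nu$ and $\eta$. In epoch $t$, compute an optimal $L^t$ for the current model $\lambda_t$, and set $g_t=\nabla R_t(\lambda_t)+C_1G_t(\lambda_t,L^t)$. Suppose $\|g_t\|_2\le\Gamma$ and $\Lambda$ has diameter at most $B$. Let $\lambda_{t+1}$ be the projection of $\lambda_t-Bg_t/(\Gamma\sqrt T)$ onto $\Lambda$. Then*

$$
\sum_t\big[R_t(\lambda_t)+C_1V_t(\lambda_t)\big]\le\min_{\lambda\in\Lambda}\sum_t\big[R_t(\lambda)+\kappa_0C_1V_t(\lambda)\big]+B\Gamma\sqrt T.
$$

**Remark 1.** Some structure in $\mathcal L$ is necessary. Take $\mathcal L=\{(1,n),(n,1)\}$, weights $(e^\lambda,e^{-\lambda})$ and $\Lambda=[-1,\frac12\ln n]$. For large $n$, the point $\lambda=-1$ is a local minimum of $V$ with value above $n/e$. The global minimum is $2\sqrt n$.

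### 3.3 Proof

We first show that a policy that minimizes a weighted sum of latencies nearly minimizes a weighted geometric mean of them. The reason is that no combination with another policy can improve it, and a suitable average of these comparisons produces a logarithm. We then convert this statement into (2).

In the next two lemmas, $w$ is a positive weight vector, $L$ minimizes $\sum_iw_iL_i$ over $\mathcal L$, and $S\in\mathcal L$ is arbitrary. Put $q_i=w_iL_i/\sum_jw_jL_j$ and $\ln_+=\max\{\ln,0\}$.

**Lemma 1 (Geometric means for restartable problems).** *If $\mathcal L$ is restartable, then $\sum_iq_i\ln(L_i/S_i)\le3$ and $\sum_iq_i\ln_+(L_i/S_i)\le4$.*

*Proof.* Define

$$
\Delta_i(t,s)=\mathbf 1_{[t<L_i]}\Big(2t+2s\,\mathbf 1_{[s<S_i]}+(S_i-L_i)\mathbf 1_{[s\ge S_i]}\Big).
$$

Definition 1 gives $N\in\mathcal L$ with $N_i-L_i\le\Delta_i(t,s)$. Since $L$ is optimal,

$$
\sum_iw_i\Delta_i(t,s)\ge0\qquad\text{for all }t,s>0.\tag{3}
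$$

The function $P(x)=x\ln(1+1/x)$ increases from 0 to 1 on $(0,\infty)$. Let $\rho$ be a random variable with distribution function $P$. Then

$$
2\,\mathbb E\big[\rho\,\mathbf 1_{[\rho<x]}\big]=\ln(1+x)-x(1-P(x)),
$$

because both sides vanish at 0 and have derivative $2xP'(x)$. For $t<L_i$ and $x=S_i/t$, it follows that

$$
\begin{aligned}
\frac{\mathbb E\,\Delta_i(t,\rho t)}t&=2+2\,\mathbb E\big[\rho\,\mathbf 1_{[\rho<x]}\big]+\Big(x-\frac{L_i}t\Big)(1-P(x))\\
&=2+\ln\Big(1+\frac{S_i}t\Big)-\frac{L_i}t+\frac{L_iS_i}{t^2}\ln\Big(1+\frac t{S_i}\Big).
\end{aligned}
$$

An antiderivative in $t$ is

$$
2t+t\ln\Big(1+\frac{S_i}t\Big)+\Big(S_i-L_i-\frac{L_iS_i}t\Big)\ln\Big(1+\frac t{S_i}\Big).
$$

It tends to $-L_i$ as $t\to0$, and equals $2L_i+L_i\ln(S_i/L_i)$ at $t=L_i$. Hence

$$
\int_0^\infty\mathbb E\,\Delta_i(t,\rho t)\,\frac{dt}t=L_i\Big(3-\ln\frac{L_i}{S_i}\Big).
$$

Multiplying by $w_i$, summing and using (3) proves the first claim.

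For the second claim take $s=t$. If $S_i\ge L_i$, then $\int_0^\infty\Delta_i(t,t)\,dt/t=4L_i$. If $S_i<L_i$, the integral is

$$
2L_i+2S_i-(L_i-S_i)\ln\frac{L_i}{S_i}\le4L_i-L_i\ln\frac{L_i}{S_i},
$$

since $S_i\ln(L_i/S_i)\le L_i-S_i$. Apply (3) again. ∎

**Lemma 2 (Geometric means for shareable problems).** *If $\mathcal L$ is shareable, then $\sum_iq_i\ln(L_i/S_i)\le1$ and $\sum_iq_i\ln_+(L_i/S_i)\le2$.*

*Proof.* Let $Z=S_i/L_i$, with $i$ drawn from $q$. For $x>0$, Definition 1 with $\alpha=1/(1+x)$ gives $N_i\le\frac{1+x}xL_i\min\{x,S_i/L_i\}$. Optimality of $L$ therefore implies

$$
\mathbb E\min\{x,Z\}\ge\frac x{1+x}.
$$

For every $z>0$ we have $\ln z=\int_0^\infty(\min\{x,z\}-\min\{x,1\})\,dx/x^2$. Consequently

$$
\mathbb E\ln Z\ge-\int_0^1\frac{dx}{1+x}-\int_1^\infty\frac{dx}{x^2(1+x)}=-\ln2-(1-\ln2)=-1.
$$

Now restrict the integral for $\ln z$ to $(0,1)$. It equals $\ln z+1-z$ for $z<1$ and 0 otherwise, so it is at most $1-\ln_+(1/z)$. At $z=Z$ its expectation is at least $-\ln2$. Thus $\mathbb E\ln_+(1/Z)\le1+\ln2<2$. ∎

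*Proof (of Theorem 1).* (a) Let $u,u'$ be the scores of $\lambda,\lambda'$, and let $S$ be optimal for $\lambda'$. Put

$$
a_i=\varphi(u_i)L_i,\qquad a_i'=\varphi(u_i')S_i,\qquad r_i=L_i/S_i,\qquad\theta_i=\varphi'(u_i)/\varphi(u_i).
$$

Then $\sum_i a_i=V(\lambda)$, $\sum_i a_i'=V(\lambda')$ and $G(\lambda,L)\cdot(\lambda'-\lambda)=\sum_ia_i\theta_i(u_i'-u_i)$.

Since $\theta_i\in[1-\eta,1]$, we have $\theta_i\ln r_i\le(1-\eta)\ln r_i+\eta\ln_+r_i$. Lemmas 1 and 2 then give

$$
\sum_ia_i\theta_i\ln r_i\le(\nu+\eta)V(\lambda).\tag{4}
$$

By (1) and the inequality $\ln z\le z-1$,

$$
u_i'-u_i\le\ln\frac{a_i'r_i}{(1-\eta)a_i}\le\frac{\kappa_\delta a_i'}{a_i}+\ln r_i-\Big(1+\ln\big((1-\eta)\kappa_\delta\big)\Big).
$$

The last bracket equals $(1+\nu+\eta+\delta)/(1-\eta)$. Multiply by $a_i\theta_i$ and sum over $i$. Use $\theta_i\le1$ in the first term, (4) in the second, and $\theta_i\ge1-\eta$ in the third. This yields

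$$
G(\lambda,L)\cdot(\lambda'-\lambda)\le\kappa_\delta V(\lambda')+(\nu+\eta)V(\lambda)-(1+\nu+\eta+\delta)V(\lambda),
$$

which is (2).

(b) Convexity of $R$ and (2) with $\delta=0$ give

$$
F(\lambda)+\big(\nabla R(\lambda)+C_1G(\lambda,L)\big)\cdot(\lambda'-\lambda)\le R(\lambda')+\kappa_0C_1V(\lambda').\tag{5}
$$

At a stationary pair the inner product is nonnegative.

(c) Take $\lambda=\lambda_{t-1}$ and $L=L^t$, and let $\lambda'$ attain $F^*_{\kappa_\delta}$. Set $\alpha=\delta/D^2$, $\bar\lambda=(1-\alpha)\lambda+\alpha\lambda'$ and $h_i=u_i'-u_i$. We have $|\alpha\theta_ih_i|\le1$. Concavity of $\ln\varphi$ and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give

$$
\varphi(u_i+\alpha h_i)\le\varphi(u_i)e^{\alpha\theta_ih_i}\le\varphi(u_i)(1+\alpha\theta_ih_i+\alpha\delta).
$$

Multiply by $L_i$, sum, and apply (2):

$$
\mathrm{OpCost}(\bar\lambda,L)\le(1-\alpha)V(\lambda)+\alpha\kappa_\delta V(\lambda').
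$$

Since $R$ is convex,

$$
F(\lambda_t)\le\mathrm{Obj}(\lambda_t,L^t)\le\mathrm{Obj}(\bar\lambda,L^t)\le(1-\alpha)F(\lambda_{t-1})+\alpha F^*_{\kappa_\delta}.
$$

Induction on $t$ finishes the proof. ∎

*Proof (of Corollary 1).* Projected gradient descent with this step size satisfies $\sum_tg_t\cdot(\lambda_t-\lambda)\le B\Gamma\sqrt T$ for every $\lambda\in\Lambda$ and any vectors $g_t$ of norm at most $\Gamma$, by the standard analysis of Zinkevich (2003). Sum (5) over the epochs. ∎

### 3.4 Illustrative examples

The following examples show that $e$ is sharp and that $e^3$ cannot be replaced by anything below $e^2$. We use the exponential cost and $R=0$.

Given $w,L,S$ as in Lemma 1, put $K=\sum_iq_i\ln(L_i/S_i)$. Take the scores

$$
u_i=\ln w_i+\lambda\big(\ln(L_i/S_i)-K\big),\qquad\lambda\in[0,1].
$$

Then $\mathrm{OpCost}(\cdot,L)$ is convex with derivative zero at $\lambda=0$, so $(0,L)$ is a fixed point of AM. Route $S$ shows that $V(1)\le e^{-K}V(0)$. It remains to make $K$ large.

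*Equal distances.* Take equal weights and let $S$ be the reverse of $L$. As $M\to\infty$, $K$ tends to $\int_0^12t\ln\frac t{1-t}\,dt=1$.

*The line.* Place node 1 at the origin and the other nodes at $-1,1,2,\dots,n$. Give weight $1/(j(j+1))$ to position $j$ for $1\le j<n$, and weight $1/n$ to positions $-1$, $0$ and $n$. Let $L$ go right first and $S$ go left first.

Suppose a route gets only as far as $j<n$ before visiting $-1$. Compared with $L$, it delays total weight $1/(j+1)$ by at least $2(j+1)$, and it saves at most $2(n-j)/n\le2$. So $L$ is optimal. Its cost is $\ln n+O(1)$, while $\sum_iw_iL_i\ln(L_i/S_i)\ge2\ln n-2$. Hence $K\ge2-o(1)$.

## 4 Optimization in Polynomial Time

Each step of AM solves a TRP exactly, which is NP-hard. We now avoid this by computing a convex surrogate for the routing cost. Write $\mathrm{OPT}(w)=\min_L\sum_iw_iL_i$, and let $\mathrm{mst}$ be the length of a minimum spanning tree.

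### 4.1 A convex formulation

Let $\mathcal K$ be the set of pairs $(\ell,c)\in\mathbb R_+\times\mathbb R_+^{M-1}$ for which there are arc capacities $z_{ij}\ge0$ such that:

- the total length satisfies $\sum_{i,j}d_{ij}z_{ij}\le\ell$;
- at every node $i\neq1$, the incoming capacity is at least the outgoing capacity;
- for every $i\ne1$, the capacities admit a flow of value $c_i$ from node 1 to node $i$.

This is a polyhedral cone with a linear description of polynomial size in extra variables. It is closed under increasing $\ell$ and decreasing $c$. A path from node 1 of length $\ell$ gives a point $(\ell,c)\in\mathcal K$, where $c$ indicates the visited nodes.

Let $\beta=1.0005$ and $t_j=\beta^j$, and let $J$ be least with $t_J\ge M\max d_{ij}$. A *coverage profile* is a sequence $c^0\le\dots\le c^{J-1}$ in $[0,1]^{M-1}$ with $(t_{j+1},c^j)\in\mathcal K$. We view it as the step function $c(t)$ that equals $0$ for $t<1$, $c^j$ on $[t_j,t_{j+1})$, and $1$ for $t\ge t_J$. Thus $(\beta t,c(t))\in\mathcal K$ for all $t>0$. Define

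$$
g_i(c)=\int_1^\infty(1-c_i(t))\frac{dt}t,\qquad\Psi(u)=\min_c\Big[\mathrm{mst}\cdot e^{u_1}+\sum_{i\ge2}e^{u_i+g_i(c)}\Big].\tag{6}
$$

The quantity $g_i(c)$ is a fractional log-latency, and it is affine in $c$. The bracket is therefore jointly convex in $(u,c)$, so $\Psi$ is convex.

### 4.2 Main approximation result

**Theorem 2 (Polynomial-time simultaneous process).** *For every metric and every $u\in\mathbb R^M$,*

$$
\Psi(u)\le\mathrm{OPT}(e^{u_1},\dots,e^{u_M})\le4.89\,\Psi(u).\tag{7}
$$

*Suppose $\Lambda$ is a rational polytope, $R$ and $\nabla R$ can be evaluated in polynomial time, and all scores lie in $[-U,U]$. Then a deterministic algorithm finds a model and a route with*

$$
\mathrm{Obj}(\lambda,L)\le F^*_\kappa+\epsilon,\qquad\kappa=\frac{4.89}{1-\eta},
$$

*in time polynomial in the input size, $U$ and $\log(1/\epsilon)$. If all distances equal 1, the same holds with $\kappa=\frac{e/2}{1-\eta}$.*

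Tulabandhula and Rudin (2014) study the hypothesis set defined by a budget on the cost, and relax the budget to one half-space. Inequalities (1) and (7) give a relaxation that loses only a constant in the budget.

**Corollary 2 (Hypothesis sets with a cost budget).** *For every budget $C$, the convex set $\{\lambda\in\Lambda:\Psi(u)\le C/(1-\eta)\}$ contains $\{\lambda\in\Lambda: V(\lambda)\le C\}$. Each of its members satisfies $V(\lambda)\le4.89\,C/(1-\eta)$.*

### 4.3 Proof

We first turn a profile with small log-latencies into a fractional solution with small ordinary latencies, losing $e/2$. We then round that solution to a route, losing the usual factor $\mu\approx3.5911$, where $\mu\ln\mu=\mu+1$.

**Lemma 3 (From log-latencies to latencies).** *For a coverage profile $c$, define*

$$
I_i(t)=\int_0^tc_i(s)\frac{ds}s,\qquad\bar c_i(t)=\min\Big\{1,\frac{c_i(t)+I_i(t)}2\Big\}.
$$

*Then $(\beta t,\bar c(t))\in\mathcal K$ for all $t>0$, and $\int_0^\infty(1-\bar c_i(t))\,dt\le\frac e2e^{g_i(c)}$.*

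*Proof.* Since $\mathcal K$ is a closed convex cone, it contains $\int_0^t(\beta s,c(s))\,ds/s=(\beta t,I(t))$. Averaging this point with $(\beta t,c(t))$ and truncating at 1 proves the first claim.

The function $\bar c_i$ is nondecreasing. Let $\tau=\sup\{t:\bar c_i(t)<1\}$, so that $1\le\tau<\infty$. Almost everywhere $c_i+I_i=(tI_i)'$. Also $I_i(\tau)\ge\ln\tau-g_i(c)$. Hence

$$
\int_0^\infty(1-\bar c_i(t))\,dt=\tau-\frac\tau2I_i(\tau)\le\tau-\frac\tau2\big(\ln\tau-g_i(c)\big).
$$

The right side is largest at $\tau=e^{1+g_i(c)}$, where it equals $\frac e2e^{g_i(c)}$. ∎

For the rounding we use Theorem 3.1 of Post and Swamy (2015), an algorithmic form of a theorem of Bang-Jensen et al. (1995). After scaling capacities to integers, it gives the following.

**Theorem 3 (Post and Swamy 2015).** *Given rational capacities certifying $(\ell,c)\in\mathcal K$, one can compute in polynomial time a distribution on polynomially many trees containing node 1. The expected length is at most $\ell$, and each node $i\ne1$ is in the tree with probability at least $\min\{1,c_i\}$.*

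The next lemma is the standard concatenation argument. We include it because the ML&TRP also charges for the return to node 1.

**Lemma 4 (Rounding).** *Given positive rational weights $w$, one can compute in polynomial time a route $L$ such that, for every coverage profile $c$,*

$$
\sum_iw_iL_i\le\mu\beta^2\Big(w_1\,\mathrm{mst}+\sum_{i\ge2}w_i\int_0^\infty(1-\bar c_i(t))\,dt\Big).
$$

*Proof.* For each $0\le j\le J$, minimize $\sum_{i\ge2}w_i(1-y_i)$ subject to $(t_j,y)\in\mathcal K$ and $y\le1$, and apply Theorem 3. Collect all the resulting trees, together with the one-node tree and a minimum spanning tree. For a tree $Q$, let $\ell(Q)$ be its length and $\omega(Q)$ the total weight outside it.

Let $f(t)$ be the minimum of $\mathbb E\,\omega(Q)$ over distributions on this collection with $\mathbb E\,\ell(Q)\le t$. We claim that $f(t)\le\sum_{i\ge2}w_i(1-\bar c_i(t/\beta^2))$. For $t<1$ we have $\bar c(t/\beta^2)=0$, and for $t\ge\mathrm{mst}$ we have $f(t)=0$. Otherwise $t\in[t_j,t_{j+1})$ for some $j$, and by Lemma 3 the vector $\bar c(t/\beta^2)$ is feasible for the $j$th linear program. This proves the claim, and so

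$$
\int_0^\infty f(t)\,dt\le\beta^2\sum_{i\ge2}w_i\int_0^\infty(1-\bar c_i(t))\,dt.\tag{8}
$$

Consider a sequence of trees $Q_0,\dots,Q_n$ that begins with the one-node tree and ends with the minimum spanning tree. Walk around each doubled tree in turn. The first-visit times of a node in the two directions around $Q_k$ sum to at most $2\ell(Q_k)$. In the better direction, the newly visited nodes therefore wait at most $\ell(Q_k)$ on weighted average during this walk. Node 1 and the nodes still unvisited wait $2\ell(Q_k)$. The unvisited weight after walk $k$ is at most $\omega(Q_k)$, so the resulting route costs at most

$$
\sum_{k\ge1}\ell(Q_k)\big(\omega(Q_{k-1})+\omega(Q_k)+2w_1\big).\tag{9}
$$

The algorithm minimizes (9) by a shortest-path computation on the collection.

We bound this minimum using a random sequence. Let $s_k=\mu^{k+\Theta}$ for $k\in\mathbb Z$, with $\Theta$ uniform on $[0,1)$. For each $s_k<\mathrm{mst}$, draw $Q_k$ independently from a distribution attaining $f(s_k)$. At the first $s_k\ge\mathrm{mst}$, use the minimum spanning tree and stop. A nontrivial tree has length at least 1, so $Q_k$ is nontrivial with probability at most $s_k$. Almost surely only finitely many trees are nontrivial.

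An extreme distribution attaining $f(s_k)$ is supported on at most two trees. By optimality, the longer tree omits no more weight than the shorter. Thus $\ell$ and $\omega$ are nonpositively correlated, and $\mathbb E[\ell(Q_k)\omega(Q_k)]\le s_kf(s_k)$. Given $\Theta$, the expectation of (9) is therefore at most

$$
(1+\mu)\sum_ks_kf(s_k)+2w_1\Big(\mathrm{mst}+\sum_{s_k<\mathrm{mst}}s_k\Big).
$$

Averaging over $\Theta$ gives

$$
\frac{1+\mu}{\ln\mu}\int_0^\infty f(t)\,dt+\Big(2+\frac2{\ln\mu}\Big)w_1\,\mathrm{mst}.
$$

The first coefficient equals $\mu$, and the second is below $3.57<\mu$. Now apply (8). ∎

*Proof (of Theorem 2).* Any route $L$ gives the profile $c_i^j=\mathbf 1_{[L_i\le t_{j+1}]}$, which has $g_i(c)\le\ln L_i$. Also $\mathrm{mst}\le L_1$. This proves the left inequality of (7). Lemmas 3 and 4 produce a route of cost at most $\frac e2\mu\beta^2\,\Psi(u)<4.887\,\Psi(u)$. This proves the right inequality, with enough slack to round the weights $e^{u_i}$ to rationals.

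The algorithm minimizes $R(\lambda)$ plus $4.89\,C_1$ times the bracket in (6), jointly over $\lambda$ and $c$. This is a convex program over a polytope with a description of polynomial size. The ellipsoid method solves it to accuracy $\epsilon$ in the stated time (Grötschel et al. 1988). Let $\hat\lambda$ be the resulting model, with scores $\hat u$, and let $\hat L$ be the route from Lemma 4 for the weights $e^{\hat u_i}$. For any $\lambda\in\Lambda$ with scores $u$, (1) and (7) give

$$
\mathrm{Obj}(\hat\lambda,\hat L)\le R(\hat\lambda)+4.89\,C_1\Psi(\hat u)\le R(\lambda)+4.89\,C_1\Psi(u)+\epsilon\le R(\lambda)+\frac{4.89\,C_1}{1-\eta}V(\lambda)+\epsilon.
$$

Now suppose all distances equal 1. In (6), replace $\mathrm{mst}$ by $M$, and let $g$ range over the convex hull of the permutations of $(\ln1,\dots,\ln(M-1))$. This set is a linear image of the doubly stochastic matrices, and the program is again a relaxation. Any $k$ coordinates of $g$ sum to at least $\ln k!$. Over these coordinates, the arithmetic-geometric mean inequality gives

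$$
\sum e^{g_i}\ge k\,(k!)^{1/k}\ge\frac{k(k+1)}e.
$$

Visit nodes $2,\dots,M$ in order of decreasing weight $w_{(1)}\ge\dots\ge w_{(M-1)}$, and put $w_{(M)}=0$. Their cost is

$$
\sum_k\big(w_{(k)}-w_{(k+1)}\big)\frac{k(k+1)}2\le\frac e2\sum_{i\ge2}w_ie^{g_i}.
$$

The rest of the argument is unchanged, with $e/2$ in place of $4.89$. ∎

## 5 Limits of Approximation

### 5.1 Main hardness result

**Theorem 4 (Hardness with equal distances).** *Let all distances equal 1, and let $\Lambda$ be a rational polytope given in the input. Fix $\epsilon>0$. The following problems are NP-hard.*

*(a) Approximating $\min_\Lambda V$ within a factor $e/2-\epsilon$.*

*(b) For Cost 1 or Cost 2 with no prescribed bound on $\eta$, approximating $\min_\Lambda V$ within any given constant factor.*

*(c) Approximating $\max_\Lambda V$ within a factor $M^{2-\epsilon}$.*

*Parts (a) and (c) hold for all three costs, even if all predicted probabilities are below a prescribed positive constant. In (a) the scores are bounded by a constant.*

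Together with Theorem 2, part (a) shows that $e/2$ is the exact approximation threshold for the exponential cost with equal distances. For Costs 1 and 2, the threshold tends to $e/2$ as $\eta\to0$. Part (c) shows that the high end of the range of costs is far harder to locate than the low end.

### 5.2 Proof

We show that it is hard to tell whether a polytope contains a model with a prescribed spread of scores, or only models with nearly equal scores. Parts (a) and (b) follow by choosing the spread.

We use Label Cover. An instance is a bipartite graph with a map $\psi_{vv'}:[r]\to[r]$ on each edge $(v,v')$. A labeling satisfies this edge if $\psi_{vv'}$ sends the label of $v$ to the label of $v'$. For every $\delta>0$ there is an $r$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges (Arora et al. 1998; Raz 1998). Encoding labels by linear forms in independent variables is a standard device; see, for example, Briët et al. (2017).

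**Lemma 5 (Spread scores versus flat scores).** *Fix rationals $\gamma_1,\dots,\gamma_k$ with mean $\bar\gamma$, and fix $\xi>0$. For small enough $\delta$, a polynomial-time reduction either recognizes a Label Cover instance as unsatisfiable, or produces a nonempty polytope $\Lambda$ and $n$ nodes with the following properties.*

1. *All scores lie in $[\min_y\gamma_y,\max_y\gamma_y]$, and $n$ exceeds any prescribed constant.*
2. *(Yes case.) If the instance is satisfiable, some model splits the nodes into $k$ equal groups with scores $\gamma_1,\dots,\gamma_k$.*
3. *(No case.) If no labeling satisfies more than a $\delta$ fraction of the edges, then every model gives at least $(1-\xi)n$ nodes a score within $\xi$ of $\bar\gamma$.*

*Proof.* A model consists of a probability vector $\lambda_v$ on $[r]$ for each vertex $v$. On each edge we require

$$
\lambda_{v'}(j)=\sum_{i:\,\psi_{vv'}(i)=j}\lambda_v(i)\qquad\text{for all }j\in[r].
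$$

A satisfying labeling gives a feasible point. So if the polytope is empty, the instance is unsatisfiable.

Create one node for each edge $(v,v')$ and each $y\in[k]^r$, with score $\sum_j\lambda_{v'}(j)\gamma_{y_j}$. This is linear in $\lambda$. Duplicating all nodes makes $n$ large. Property 1 is immediate, and a satisfying labeling gives property 2.

For property 3, label each vertex $v$ independently according to $\lambda_v$. Edge $(v,v')$ is then satisfied with probability $\|\lambda_{v'}\|_2^2$, so the average of this quantity over the edges is at most $\delta$. The score of a uniformly random node therefore has mean $\bar\gamma$ and variance at most $\delta\operatorname{Var}(\gamma)$. Choose $\delta$ with $\delta\operatorname{Var}(\gamma)\le\xi^3$ and apply Chebyshev's inequality. ∎

*Proof (of Theorem 4).* In (a) and (b) we add a starting node with constant score $-H$, so that $M=n+1$.

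(a) Choose $\gamma_y$ within $\xi$ of $\ln(k/y)-H$. Take $H$ large enough that all probabilities are below both $\xi$ and the prescribed constant.

In the yes case, visit the groups in the order $y=1,\dots,k$. Group $y$ has $n/k$ nodes, each with weight at most $e^{\xi-H}k/y$ and latency at most $yn/k$. Thus

$$
\min_\Lambda V\le e^{-H}\big(e^\xi n^2+n+1\big).
$$

In the no case, at least $(1-\xi)n$ nodes have weight at least $(1-\xi)e^{\bar\gamma-\xi}$. Their latencies are distinct positive integers. Thus

$$
\min_\Lambda V\ge(1-\xi)^3e^{-H-2\xi}\,\frac k{(k!)^{1/k}}\,\frac{n^2}2.
$$

The ratio of these bounds tends to $e/2$ as $k,n\to\infty$ and $\xi\to0$.

(b) Let $k\ge2$, $H=\lceil\ln k\rceil$ and $\xi=1/k$. Set $\gamma_1=kH$ and $\gamma_y=-H$ for $y>1$, so that $\bar\gamma=H/k\ge\xi$.

In the no case, at least half of the $n$ nodes have nonnegative score, and hence weight at least $1/2$. So $\min_\Lambda V\ge n^2/16$. In the yes case, visit group 1 first. Both links satisfy $\varphi(kH)\le kH+1$, so

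$$
\min_\Lambda V\le(kH+1)(n/k)^2+e^{-H}(n+1)^2=O\Big(\frac{n^2\ln k}k\Big).
$$

The ratio is unbounded as $k$ grows.

(c) Take a graph on $M-1$ vertices with independence number $\alpha$. Let $\Lambda$ consist of the $\lambda\in[0,1]^{M-1}$ with $\lambda_i+\lambda_j\le1$ on every edge. Put $K=\lceil4\ln M\rceil$ and let $H$ be a large constant. Give vertex $i$ the score $K(\lambda_i-1)-H$, and give the starting node the score $-K-H$.

For any model, the vertices with $\lambda_i>1/2$ form an independent set, and each has weight at most $e^{-H}$. Every other node has weight at most $e^{-H}/M^2$. Visiting that independent set first shows $V(\lambda)\le e^{-H}(\alpha^2+1)$. Conversely, the indicator of a maximum independent set has $V(\lambda)\ge e^{-H}\alpha^2/4$.

An $M^{2-\epsilon}$-approximation of $\max_\Lambda V$ would therefore approximate $\alpha$ within $O(M^{1-\epsilon/2})$. This is NP-hard (Håstad 1999; Zuckerman 2007). ∎

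## 6 Future work

- *The sharp constant for routing.* We have only located it between $e^2$ and $e^3$. Lemma 1 always charges for a full return to the start, which is wasteful when two routes pass close to each other.
- *The threshold in general metrics.* Our ratio is the product of $e/2$ and the rounding loss for the TRP. We do not know whether both losses must be paid on the same instance.
- *Other costs.* Our proofs do not cover asymmetric distances. They also do not cover the first-failure cost before it is linearized into Cost 2.

## 7 Conclusion

When failures are rare, the cost of the best repair route is within a constant factor of a convex function of the predictive model. As a result, alternating minimization for the ML&TRP has a global guarantee, and the lowest cost supported by the data can be approximated in polynomial time. The guarantee for local solutions extends to every decision problem whose policies can be restarted or time-shared. The hardness results show that both rare failures and optimism are needed for efficient approximation.
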